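\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{appr}{Approximation}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\WP}{\mathrm{WP}}

\begin{document}

\title{Transfer of mixing from reduced to exact forward models for typical data, with application to the cost of delayed acceptance MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
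\maketitle

\begin{abstract}
Reduced models are used in Bayesian inversion in the hope that the exact posterior is easy to explore whenever the reduced posterior is. We prove a principle of this kind for Gaussian priors, Gaussian noise and Lipschitz forward maps, on average over data generated by the model. Suppose that the reduced posteriors satisfy a weak Poincar\'e inequality with a small remainder, and continue to do so when the noise is inflated or a noisy observation of the parameter is added. Suppose also that the relative error in the increments of the reduced model, multiplied by a condition number, is at most inverse polylogarithmic in the dimensions and the signal-to-noise ratio. Then the exact posteriors satisfy a weak Poincar\'e inequality whose constant is only polylogarithmically larger. The reduced model may be nonlinear, the exact model need not be smooth, and the two posteriors may be nearly singular to each other.
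Under the same conditions, a derivative-free delayed acceptance algorithm needs $1+\kappa$ exact solves per effective sample, up to logarithms, after a polynomial burn-in from the prior. Here $\kappa$ bounds the trace of the normalized covariance of the model error increments. We show that the linear dependence on $\kappa$ is optimal, and that neither the average over data nor a logarithmic restriction on the error can be removed from the transfer principle.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a large inverse problem, the cost of Markov chain Monte Carlo (MCMC) is dominated by runs of the forward model $F$. Delayed acceptance (DA) \cite{CF,Liu} screens proposals with a reduced model $F^*$ and then corrects them, so that the exact posterior remains invariant. The model error $B=F-F^*$ is often much larger than the measurement noise, and the screening is then ineffective.

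Cui, Fox and O'Sullivan \cite{CFO} addressed this by shifting $F^*$ to agree with $F$ at the current state. The error that remains is the increment $B(x')-B(x)$, and their algorithm learns its covariance during the run. They proved ergodicity on compact spaces, without a rate, and observed almost no loss of statistical efficiency. In their largest example, the estimated speed-up relies on an autocorrelation time measured on the \emph{reduced} posterior. Their work raises two questions. If the reduced posterior mixes quickly and the error increments are small, must the exact posterior mix quickly? If so, how many exact solves does an effective sample require?

Existing analyses of DA start from information about the exact posterior. They compare DA with the exact Metropolis--Hastings chain \cite{Banterle}, or take scaling limits for structured targets \cite{STG}. Kutri and Scheichl \cite{KS} obtained a non-asymptotic bound for a localized surrogate method, namely $O(k\max\{k,d\})$ steps from a warm start, for a smooth, strongly log-concave target in $\R^d$ with condition number $k$ and a surrogate with accurate gradients. Chen and Biros \cite{CB} bound the mixing time of corrected independence samplers for linear models and log-concave priors. The polynomial-time guarantees of Nickl and Wang \cite{NW} for nonlinear problems use local log-concavity and a warm start.

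General perturbation theorems \cite{HS,AS} do not answer the first question either. They lose a factor exponential in the oscillation, or in the squared Lipschitz constant, of the change in the log-density. With $m$ measurements and relative error $\eta$, the gradient of that change can be of order $\eta\sqrt m$. The loss is then exponential in $\eta^2m$, and for particular data sets it really occurs (Proposition~\ref{prop:sharp}).

We show that for typical data an inverse polylogarithmic $\eta$ can be tolerated, in place of $\eta$ of order $m^{-1/2}$. The setting is a Gaussian prior, Gaussian noise, Lipschitz maps and data generated by the model. The reduced posteriors are required to mix at all larger noise levels and under added observations of the parameter (Assumptions~\ref{as:size}--\ref{as:error}). Our main result, Theorem~\ref{thm:main}, transfers a weak Poincar\'e inequality from the reduced to the exact model. It does not require weakly informative data or overlapping posteriors. Theorem~\ref{thm:cost} then answers the second question, for a variant of the correction in \cite{CFO}, and Theorem~\ref{thm:lower} gives a lower bound that matches it up to logarithms and burn-in. The covariance of the error increments thus has two roles: a bound on its spectral norm guarantees that mixing survives, and its trace sets the cost.

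The proof of Theorem~\ref{thm:main} does not compare the two posteriors directly. Mutual information is an integral of posterior variances along any path of increasingly informative experiments \cite{GSV}. We replace each variance by the part of it that Langevin dynamics explores in a fixed time. The resulting integral is, up to a negligible error, an entire function of $\lambda$ for the models $F^*+\lambda B$. It is nearly path independent for $\lambda$ close to $0$, and hence, by analytic continuation, at $\lambda=1$. The unexplored variance is nonnegative, so this forces it to be small.

Several ingredients are borrowed. Combining a conservation law with a one-sided bound is the idea of the Maxwell construction in coding theory \cite{MMU}. Lemma~\ref{lem:degree} uses Davies' method of exponential weights \cite{Davies}. The last step uses stochastic localization \cite{Eldan,CE}; see \cite{LZ} for its relation to Bayesian estimation. Weak Poincar\'e inequalities \cite{RW} were combined with localization and annealing for spin glasses in \cite{HMRW}; see also \cite{DLSS}.

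Section~\ref{sec:bayes} sets up the inverse problem and our measure of efficiency. Section~\ref{sec:approx} states the conditions on the reduced model and defines the approximate posterior. Section~\ref{sec:alg} contains the algorithm and the main theorems. Section~\ref{sec:apps} verifies the conditions for a class of problems and proves the lower bounds. Section~\ref{sec:disc} discusses limitations.

\section{Bayesian formulation and mixing for typical data}\label{sec:bayes}

\subsection{The inverse problem}

After whitening the prior and the noise, the problem reads
\[
y=F(x)+\eps,\qquad x\sim\mu=\N(0,I_d),\qquad \eps\sim\N(0,I_m),
\]
with $x$ and $\eps$ independent. A small physical noise level therefore corresponds to a large $F$.

For a Lipschitz map $G$, the \emph{experiment with signal $G$} is the joint law of $(x,Y)$, where $Y=G(x)+\eps$ and $\eps$ is standard normal of the appropriate dimension. For $0<t\le1$ we write $\pi_t(\cdot\,|\,y)$ for the posterior with signal $\sqrt t\,F$. The target is $\pi_1$, and $t<1$ inflates the noise.

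The norms $\|\cdot\|_p$ refer to the joint law of parameter and observation. The symbol $\nabla$ denotes the weak gradient or Jacobian in $x$ \emph{with the observation held fixed}. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Constants in $O(\cdot)$ are universal.

\subsection{Weak Poincar\'e inequalities and statistical efficiency}

For $f=f(x,Y)$ put $V(f)=\E\Var(f\,|\,Y)$, the average posterior variance. Given a positive definite matrix $M$, a joint law of $(x,Y)$ satisfies $\WP(M,\delta)$ if
\begin{equation}\label{eq:wp}
V(f)^{1/2}\le\|M^{1/2}\nabla f\|_2+\delta\|f\|_\infty
\end{equation}
for all bounded $f$ with $\nabla f\in L^2$. The dependence of $f$ on $Y$ is arbitrary, so \eqref{eq:wp} also excludes bottlenecks whose location depends on the data. Truncating $f$ at height $\|f\|_4/\sqrt\delta$ changes it by at most $\sqrt\delta\|f\|_4$ in $L^2$. Hence \eqref{eq:wp} implies
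\begin{equation}\label{eq:wp4}
V(f)\le2\|M^{1/2}\nabla f\|_2^2+8\delta\|f\|_4^2 .
\end{equation}

Now let $P$ be a Markov kernel in $x$, depending on $Y$, that is reversible for the posterior and stays put with probability at least $1/2$. Its average Dirichlet form is $\cE(f)=\frac12\E(f(x',Y)-f(x,Y))^2$, where $x'$ is one step from $x$. The spectrum of $P$ lies in $[0,1]$, so $V(Pf)\le V(f)-\cE(f)$. Iterating gives, for $\tau\ge1$ and $p\in\{4,\infty\}$,
\begin{equation}\label{eq:decay}
V(f)\le\tau\cE(f)+\beta\|f\|_p^2\ \text{ for all }f
\quad\Longrightarrow\quad
V(P^jf)\le e^{-j/\tau}V(f)+\beta\|f\|_p^2 .
\end{equation}
The average stationary autocovariance of $f$ at lag $j$ lies between $0$ and $V(P^{\lfloor j/2\rfloor}f)$. Up to the remainder $\beta$, one effective sample therefore costs $O(\tau)$ iterations.

\section{Approximations to the forward map and posterior}\label{sec:approx}

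\subsection{Conditions on the reduced model and its error}

Let $F^*$ and $B=F-F^*$ be Lipschitz. Following \cite{CFO}, the reduced model corrected at a point $a$ is
\[
F^*_a(x)=F^*(x)+F(a)-F^*(a),\qquad\text{with error}\qquad F(x)-F_a^*(x)=B(x)-B(a).
\]
Fix positive definite matrices $C_t$, continuous in $t\in(0,1]$, and write $|v|_t=|C_t^{-1/2}v|$. They play the role of a proposal covariance tuned to the reduced posterior at level $t$. Fix also $\Lambda\ge1$ and $\eta>0$. Below, $n_0$ is a sufficiently large and $c_0$ a sufficiently small universal constant.

\begin{assumption}[Size]\label{as:size}
The integer $n\ge n_0$ is such that $\nu=e^{n/10}$ bounds $d$, $m$, $\Lambda^2$, $\sup_t\|C_t^{-1}\|$ and the Lipschitz constants of $F^*$ and $B$. We put $L=400n^2$ and $\delta_0=e^{-8n^2}$.
\end{assumption}

\begin{assumption}[The reduced problem mixes]\label{as:mix}
For all $t\in(0,1]$ and all $x,x'$,
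\[
|x'-x|^2+t|F^*(x')-F^*(x)|^2\le\Lambda^2|x'-x|_t^2 .
\]
For all $t\in(0,1]$ and $r\ge0$, the experiment with signal $\big(\sqrt t\,F^*(x),\sqrt r\,C_t^{-1/2}x\big)$ satisfies $\WP\big(C_t/(1+r),\delta_0\big)$.
\end{assumption}

\begin{assumption}[Error increments]\label{as:error}
For all $t\in(0,1]$ and all $x,x'$,
\[
\sqrt t\,|B(x')-B(x)|\le\eta\,|x'-x|_t,\qquad\text{where}\quad \eta\Lambda\le c_0n^{-3}.
\]
\end{assumption}

Thus $n$ is logarithmic in the dimensions and the signal-to-noise ratio, $\Lambda^2$ is a condition number, and $\eta/\Lambda$ is a relative error. Assumption~\ref{as:mix} implies $C_t\preceq\Lambda^2I$. For an affine model with matrix $A$, it holds with $C_t=(I+tA^\top A)^{-1}$ and $\Lambda=1$, because the posterior covariance is exactly $C_t/(1+r)$.

The magnitude of $B$ is unrestricted, and the posteriors need not overlap. For example, if $F^*(x)=x$, $F(x)=(1+\eta)x$ and $\eta^2d\to\infty$, they are asymptotically singular, however the data are shifted.

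The cost of sampling will be expressed through
\begin{equation}\label{eq:kappa}
\kappa=\sup_t\operatorname*{ess\,sup}_x\ t\,\|\nabla B(x)C_t^{1/2}\|_F^2\ \le\ \eta^2\min\{d,m\}.
\end{equation}
For a step $x'-x\sim\N(0,hC_t)$, the covariance of the whitened error increment, divided by $h$, tends to $t\,\nabla B\,C_t\nabla B^\top$ as $h\to0$. The numbers $\eta^2$ and $\kappa$ bound the spectral norm and the trace of this matrix.

\subsection{An anchored approximate posterior}

We apply the correction at a random \emph{anchor} near the current state. The anchor stays fixed while a subchain runs on the reduced model, so the usual surrogate transition argument \cite{Liu,MLDA} keeps the chain exact. Gaussian auxiliary variables of this kind appear in \cite{TP,LST}, and a related localization of surrogates appears in \cite{KS}. Put
\[
r_*=12n^2(1+\kappa),\quad S=(I+r_*C_t^{-1})^{-1},\quad h=\frac1{12n^2(1+\Lambda^2m/r_*)},\quad J=2\Big\lceil\frac{88\Lambda^2}h\Big\rceil .
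\]
The anchor is $a=(I-S)^{1/2}x+S^{1/2}\xi$, with $\xi\sim\N(0,I_d)$. Under the prior, $x$ given $a$ has law $\N(\bar a,S)$, where $\bar a=(I-S)^{1/2}a$. Moreover,
\begin{equation}\label{eq:S}
S^{-1/2}a=\sqrt{r_*}\,C_t^{-1/2}x+\xi,\qquad \frac{C_t}{\Lambda^2(1+r_*)}\preceq S\preceq\frac{C_t}{r_*}.
\end{equation}

\begin{appr}\label{appr}
Given the data $y$ and the anchor $a$, the approximate posterior is proportional to $\widehat L(x)\,\N(\dd x;\bar a,S)$, where $\widehat L(x)=\exp\big(-\frac12|y-\sqrt t\,F^*_a(x)|^2\big)$. The exact conditional law of $x$ given $(y,a)$ is obtained by reweighting it with
\[
w(x)=\exp\big(-\tfrac12|y-\sqrt t\,F(x)|^2\big)\big/\widehat L(x).
\]
\end{appr}

\section{Anchored delayed acceptance algorithm}\label{sec:alg}

Algorithm~\ref{alg:da} explores Approximation~\ref{appr} by preconditioned Crank--Nicolson steps \cite{pCN}. Algorithm~\ref{alg:cold} initializes it by adding noise to the data and removing that noise gradually, as is done for linear measurements in \cite{XGP}. Neither algorithm uses derivatives.

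\begin{algorithm}[ht]
\caption{Anchored delayed acceptance at level $t$}\label{alg:da}
Given the data $y$ and the current state $x$:
\begin{enumerate}
\item Draw the anchor $a$, and evaluate $F(a)$ and $F^*(a)$.
\item Starting from $z=x$, repeat the following $J$ times. Propose $z'\sim\N\big(\bar a+\sqrt{1-h}\,(z-\bar a),\,hS\big)$, and replace $z$ by $z'$ with probability $\frac12\min\{1,\widehat L(z')/\widehat L(z)\}$. Call the result $x'$.
\item Evaluate $F(x')$. Move to $x'$ with probability $\frac12\min\{1,w(x')/w(x)\}$, and otherwise stay at $x$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Burn-in from the prior}\label{alg:cold}
Put $q=1/(16n^2m)$, $k_*=100n^3m$ and $t_k=(1+q)^{k-k_*}$. Let $\tau$ be as in Theorem~\ref{thm:cost}.
\begin{enumerate}
\item Set $y_{k_*}=y$. For $k=k_*-1,\dots,0$, set $y_k=(y_{k+1}+\sqrt q\,\zeta_k)/\sqrt{1+q}$ with independent $\zeta_k\sim\N(0,I_m)$.
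\item Draw $x\sim\mu$. For $k=1,\dots,k_*$, run $\lceil\tau n\rceil$ iterations of Algorithm~\ref{alg:da} at level $t_k$ with data $y_k$.
\end{enumerate}
\end{algorithm}

\subsection{Transfer of mixing and main result}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:size}--\ref{as:error}, for every $t\in(0,1]$ the experiment with the exact signal $\sqrt t\,F$ satisfies $\WP(L^2C_t,e^{-n})$, where $L^2=O(n^4)$.
\end{theorem}

We prepare the proof with some notation and two lemmas. Adding a constant to a signal only translates the observation, so we may assume $F^*(0)=B(0)=0$.

For an experiment with signal $G$ and a matrix $M$, let $D=M^{1/2}\nabla$, with domain $\{f\in L^2:\nabla f\in L^2\}$, and let $H=D^*D$. For each value of $Y$, $e^{-sH}$ acts as the reversible Langevin semigroup of the posterior. In particular, it contracts $L^4$ and fixes functions of $Y$. The average autocovariance of $g$ at lag $L$ is
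\[
\cA(g)=V(e^{-LH/2}g)\ge0,
\]
and it satisfies
\begin{equation}\label{eq:local}
V(g)-\cA(g)=\langle(1-e^{-LH})g,g\rangle .
\end{equation}
For a vector-valued $g$, these quantities are summed over components.

Now use the coordinates $(x,\eps)$, where $\eps=Y-G(x)$. The joint law becomes a standard Gaussian measure, \emph{whatever $G$ is}, and
\[
D=D^0-T,\qquad T=M^{1/2}\nabla G(x)^\top\partial_\eps .
\]
Here $D^0$ is $M^{1/2}$ times the $x$-gradient at fixed $\eps$. Let $\Pi_j$ be the projection onto Hermite degree $j$ in $\eps$, and $\Pi_{\le K}=\sum_{j\le K}\Pi_j$. The operator $\partial_\eps$ lowers the degree by one and has norm $\sqrt j$ on degree $j$. Testing against Hermite polynomials shows that, for $f$ in the domain of $D$, every Hermite coefficient of $f$ lies in the Sobolev space $H^1(\mu)$, and
\begin{equation}\label{eq:levels}
\Pi_jDf=D^0\Pi_jf-T\Pi_{j+1}f .
\end{equation}
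So each $\Pi_j$ preserves the domain. Put $K=\lceil(30\Lambda L)^2\rceil$. Let $H_K$ be the operator on the range of $\Pi_{\le K}$ defined by the restriction of the form $\|Df\|_2^2$. On this range $T$ is bounded, and the form domain does not depend on $G$.

\begin{lemma}\label{lem:degree}
If $\|\nabla G\,M^{1/2}\|\le3\Lambda$ almost everywhere, then every $g=g(x)\in L^2(\mu)$ satisfies
\[
|\langle(e^{-LH}-e^{-LH_K})g,g\rangle|\le e^{-L}\|g\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\theta=1/(3\Lambda\sqrt K)\le1$. Then $\|T\Pi_{\le K}\|\le1/\theta$ and $\theta K\ge10L$. Define the bounded weight $\omega=\sum_je^{\theta\min\{j,K\}}\Pi_j$. By \eqref{eq:levels},
\[
D\omega^{\pm1}=\omega^{\pm1}(D+E_\pm),\qquad E_\pm=(1-e^{\pm\theta})T\Pi_{\le K},\qquad\|E_\pm\|\le2 .
\]
Put $f=e^{-sH}g$, $\varphi=\omega f$ and $v=\omega Df=(D+E_-)\varphi$. Then
\[
\tfrac12\partial_s\|\varphi\|_2^2=-\langle Df,D\omega\varphi\rangle=-\langle v,v+(E_+-E_-)\varphi\rangle\le-\tfrac12\|v\|_2^2+8\|\varphi\|_2^2 .
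\]
Since $\omega g=g$, this gives $\|\varphi\|_2^2\le e^{16s}\|g\|_2^2$ and $\int_0^L\|v\|_2^2\,\dd s\le e^{16L}\|g\|_2^2$.

The tail $f^>=(1-\Pi_{\le K})f$ satisfies $Df^>=(1-\Pi_{\le K})Df-T\Pi_{K+1}f$, again by \eqref{eq:levels}. Therefore
\[
\|Df^>\|_2\le e^{-10L}\big(\|v\|_2+3\Lambda\sqrt{K+1}\,\|\varphi\|_2\big),
\qquad
\int_0^L\|Df^>\|_2^2\,\dd s\le e^{-2L}\|g\|_2^2 .
\]
The second bound uses $\Lambda^2\le\nu$ and $n\ge n_0$. Finally, $\psi=\Pi_{\le K}f-e^{-sH_K}g$ vanishes at $s=0$ and satisfies
\[
\tfrac12\partial_s\|\psi\|_2^2=-\|D\psi\|_2^2-\langle Df^>,D\psi\rangle\le\tfrac14\|Df^>\|_2^2 .
\]
Hence $\|\psi\|_2\le e^{-L}\|g\|_2$ at $s=L$. The quantity to be bounded is $|\langle\psi,g\rangle|$.
\end{proof}

Fix $t$. Write $C=C_t$, $R=e^{2n}$ and $F_\lambda=F^*+\lambda B$. We consider three one-parameter families of experiments, called legs. Each comes with a matrix $M$ and an observable $g$.
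\[
\begin{array}{c|c|c|c|c}
\text{leg}&\text{parameter}&\text{signal}&M&g\\ \hline
1&0<u\le t&\sqrt u\,F_\lambda&C_u&F_\lambda\\
2&0\le r\le R&(\sqrt t\,F_\lambda,\ \sqrt r\,C^{-1/2}x)&C/(1+r)&C^{-1/2}x\\
3&0<u\le t&(\sqrt u\,F_\lambda,\ \sqrt R\,C^{-1/2}x)&C/(1+R)&F_\lambda
\end{array}
\]
We set $u=t$ on leg 2, and write $\int_j$ for the integral over the parameter of leg $j$. For real $|\lambda|\le1$, all these experiments satisfy the hypothesis of Lemma~\ref{lem:degree}, because $\Lambda+\eta+1\le3\Lambda$.

\begin{lemma}\label{lem:tiny}
The inequality $\WP(25M,3\delta_0)$ holds on legs 1 and 2 for real $|\lambda|\le e^{-n}$, and on leg 3 for real $|\lambda|\le1$. In these cases $\cA(g)\le25\delta_0\sum_i\|g_i\|_4^2$.
\end{lemma}

\begin{proof}
Let $\PP$ be the law in question. We compare it with a law $\PP_0$ in which the mean of the first block of the observation is smaller by a vector $b$.

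On legs 1 and 2, let $\PP_0$ be the experiment with $\lambda=0$, so that $b=\lambda\sqrt u\,B(x)$. It satisfies $\WP(M,\delta_0)$ by Assumption~\ref{as:mix}. On leg 3, the second block of the observation determines $\hat x=x+C^{1/2}\xi/\sqrt R$, where $\xi$ is the noise in that block. Let $\PP_0$ be the law in which the first block is $\sqrt u\,F_\lambda(\hat x)+\eps$, so that $b=\sqrt u\,(F_\lambda(x)-F_\lambda(\hat x))$. Under $\PP_0$ the posterior is Gaussian with covariance $(I+RC^{-1})^{-1}\preceq1.1M$. In both cases, then, $\PP_0$ satisfies $\WP(1.1M,\delta_0)$.

In both cases $|b|\le2\nu^2e^{-n}|Z|$, where $Z$ is a standard normal vector in $\R^d$, namely $x$ or $\xi$. The log-density $\ell=\log(\dd\PP/\dd\PP_0)$ has the form $b\cdot\eps-|b|^2/2$ under $\PP_0$ and $b\cdot\eps+|b|^2/2$ under $\PP$, with $\eps$ standard normal and independent of $b$. The event $|Z|>2\nu$ has probability at most $e^{-\nu^2/2}$, and outside it $|b|\le4\nu^{-7}$. So $|\ell|>1$ has probability at most $e^{-\nu}$ under either law. With $\eps$ the noise under $\PP_0$, we have $|\nabla\ell|\le3\nu(|\eps|+|b|)$, and hence $\|M^{1/2}\nabla\ell\|_{L^4(\PP_0)}\le e^n$.

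Let $\chi=\min\{1,(2-|\ell|)_+\}$. For bounded $f$ put $\phi=\E_0[\chi f\,|\,Y]$. Then
\begin{align*}
\|f-\phi\|_{L^2(\PP)}&\le e^{1/2}\|\chi f-\phi\|_{L^2(\PP_0)}+2e^{-\nu/2}\|f\|_\infty,\\
\|M^{1/2}\nabla(\chi f)\|_{L^2(\PP_0)}&\le e\,\|M^{1/2}\nabla f\|_{L^2(\PP)}+e^{n-\nu/4}\|f\|_\infty .
\end{align*}
Apply the inequality for $\PP_0$ to $\chi f$. Since $1.1e^3\le25$ and $e^{n-\nu/4}\le\delta_0/10$, we obtain $\WP(25M,3\delta_0)$ for $\PP$.

For a component $g_i$, let $V_s=V(e^{-sH}g_i)$. Then $\partial_sV_s=-2\|De^{-sH}g_i\|_2^2$, and \eqref{eq:wp4} gives $V_s\le-25\,\partial_sV_s+24\delta_0\|g_i\|_4^2$. Thus $V_{L/2}\le(e^{-L/50}+24\delta_0)\|g_i\|_4^2=25\delta_0\|g_i\|_4^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a conservation law.} We use the I--MMSE formula \cite{GSV}. If an observation $\sqrt s\,g(x)+\eps$, with $g$ square integrable and with independent noise, is added to an experiment, then the mutual information between $x$ and all observations has derivative $\frac12V(g)$ in $s$.

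Legs 1 and 2 lead from no observation to the signal $(\sqrt t\,F_\lambda,\sqrt R\,C^{-1/2}x)$. Leg 3 leads to the same signal from the linear observation alone, whose mutual information is $\frac12\log\det(I+RC^{-1})$. For every real $\lambda$ we therefore have
\begin{equation}\label{eq:area}
\Big(\int_1+\int_2-\int_3\Big)V(g)=\log\det(I+RC^{-1}).
\end{equation}

\emph{Step 2: an entire function.} In the coordinates $(x,\eps)$, the Hilbert space does not depend on $\lambda$. At each point of each leg, the gradient for $F_\lambda$ is
\[
D_\lambda=D_0-\lambda W,\qquad W=\sqrt u\,M^{1/2}\nabla B^\top\partial_\eps,
\]
where $\partial_\eps$ acts on the first block. On the range of $\Pi_{\le K}$, Assumption~\ref{as:error} gives $\|W\|\le\eta\sqrt K$.

For complex $\lambda$, consider the form $\langle D_\lambda f,D_{\bar\lambda}f'\rangle$ on this range, with the inner product conjugate-linear in its second argument. Because $W$ is bounded, these forms are closed and sectorial and have a common domain. They are polynomial in $\lambda$. The semigroups $e^{-sH_{K,\lambda}}$ of such a family depend holomorphically on $\lambda$ \cite[Theorems VII.4.2 and IX.2.6]{Kato}. Moreover,
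\[
\operatorname{Re}\langle D_\lambda f,D_{\bar\lambda}f\rangle=\|D_{\operatorname{Re}\lambda}f\|_2^2-(\operatorname{Im}\lambda)^2\|Wf\|_2^2\ge-\eta^2K|\lambda|^2\|f\|_2^2 .
\]
Now $\eta^2KL=O(\eta^2\Lambda^2n^6)=O(c_0^2)$. For small $c_0$ it follows that $\|e^{-LH_{K,\lambda}}\|\le2$ whenever $|\lambda|\le6$.

Write $g_\lambda$ for the observable of the leg, which is affine in $\lambda$, and define
\[
\cM(\lambda)=\sum_i\langle(1-e^{-LH_{K,\lambda}})g_{\lambda,i},\,g_{\bar\lambda,i}\rangle,\qquad
\Phi(\lambda)=\Big(\int_1+\int_2-\int_3\Big)\cM(\lambda)-\log\det(I+RC^{-1}).
\]
The integrands are continuous in the leg parameters and entire in $\lambda$, with locally uniform bounds. So $\Phi$ is entire. For $|\lambda|\le6$, Assumption~\ref{as:size} gives
\begin{equation}\label{eq:mass}
\Big(\int_1+\int_2+\int_3\Big)\sum_i\|g_{\lambda,i}\|_4^2=O(\nu^4+R\nu^2)=O(e^{2.2n}).
\end{equation}
Hence $|\Phi|\le e^{3n}$ on that disc. For real $|\lambda|\le1$, Lemma~\ref{lem:degree} together with \eqref{eq:local}, \eqref{eq:area} and \eqref{eq:mass} gives
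\begin{equation}\label{eq:Phi}
\Big|\Phi(\lambda)+\Big(\int_1+\int_2-\int_3\Big)\cA(g)\Big|\le e^{3n-L}.
\end{equation}

\emph{Step 3: continuation to $\lambda=1$.} By Lemma~\ref{lem:tiny}, \eqref{eq:mass} and \eqref{eq:Phi}, we have $|\Phi|\le e^{3n}\delta_0$ on $[-e^{-n},e^{-n}]$. Let $p$ be the Taylor polynomial of $\Phi$ at $0$ of degree $k=6n$. Cauchy's estimates give $|\Phi(\lambda)-p(\lambda)|\le e^{3n}(|\lambda|/6)^k$ for $|\lambda|\le1$. By the extremal property of Chebyshev polynomials, $|p(1)|$ is at most $(2e^n)^k$ times the maximum of $|p|$ on $[-e^{-n},e^{-n}]$. Consequently
\[
|\Phi(1)|\le e^{3n}\big[(2e^n)^{6n}e^{-8n^2}+3^{-6n}+6^{-6n}\big]\le\tfrac12e^{-3n}.
\]
Lemma~\ref{lem:tiny} still applies on leg 3 at $\lambda=1$, so $\int_3\cA(g)\le e^{3n}\delta_0$. Also $\int_1\cA(g)\ge0$. From \eqref{eq:Phi} we conclude that, for the exact model,
\begin{equation}\label{eq:key}
\int_0^R\cA(C^{-1/2}x)\,\dd r\le e^{-3n}.
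\end{equation}

\emph{Step 4: from linear observables to all functions.} Let $Y=\sqrt t\,F(x)+\eps$, and let $f(x,Y)$ be bounded with $\nabla f\in L^2$. Put $g=C^{-1/2}x$, and observe in addition the process $Z_r=rg+\beta_r$, where $\beta$ is an independent Brownian motion. The conditional law $\varpi_r$ of $x$, given $Y$ and this process up to time $r$, is the posterior of leg 2 at $\lambda=1$. By the filtering equation, $\varpi_r(f)$ is a martingale with quadratic variation $|\Cov_{\varpi_r}(f,g)|^2\dd r$. Thus
\begin{equation}\label{eq:loc}
V(f)=\E\Var_{\varpi_R}(f)+\int_0^R\E|\Cov_{\varpi_r}(f,g)|^2\,\dd r .
\end{equation}
Fix the observations and a unit vector $v$, which may depend on them. Then
\[
\Cov_{\varpi_r}(f,v\cdot g)=\int_0^{L/2}\langle Df,De^{-sH}(v\cdot g)\rangle_{\varpi_r}\,\dd s+\Cov_{\varpi_r}\big(f,v\cdot e^{-LH/2}g\big).
\]
The semigroup does not increase the Dirichlet form, and $|D(v\cdot g)|=(1+r)^{-1/2}$. Taking the supremum over $v$ gives
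\[
|\Cov_{\varpi_r}(f,g)|\le\frac{L}{2(1+r)}\|C^{1/2}\nabla f\|_{L^2(\varpi_r)}+\|f\|_\infty\Big(\sum_i\Var_{\varpi_r}(e^{-LH/2}g_i)\Big)^{1/2}.
\]
We bound the integral in \eqref{eq:loc} by Minkowski's inequality and \eqref{eq:key}. We bound the first term by Lemma~\ref{lem:tiny} at the end of leg 3. The result is
\[
V(f)^{1/2}\le\Big(\frac L2+\frac5{\sqrt{1+R}}\Big)\|C^{1/2}\nabla f\|_2+\big(e^{-3n/2}+3\delta_0\big)\|f\|_\infty,
\]
which implies $\WP(L^2C,e^{-n})$.
\end{proof}

\subsection{Computational efficiency}

\begin{theorem}\label{thm:cost}
Let Assumptions~\ref{as:size}--\ref{as:error} hold, and put $\tau=c_1n^6(1+\kappa)$, where $c_1$ is a sufficiently large universal constant. Expectations below include data generated by the exact model.
\begin{enumerate}
\item For every $t$ and $y$, Algorithm~\ref{alg:da} is reversible for $\pi_t(\cdot\,|\,y)$. An iteration uses two new exact solves, and $\lceil\tau\rceil$ iterations use $O(n^8\Lambda^4m)$ reduced solves. For all bounded measurable $f(x,Y)$,
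\begin{equation}\label{eq:gap}
V(f)\le\tau\cE(f)+e^{-n/2}\|f\|_\infty^2 .
\end{equation}
\item For $f\in L^4$, the average $\bar f_N$ over $N$ stationary iterations satisfies
\[
\E\big(\bar f_N-\E[f\,|\,Y]\big)^2\le\frac{12\tau}NV(f)+16e^{-n/4}\|f\|_4^2 .
\]
\item Algorithm~\ref{alg:cold} uses $O(n^{10}m(1+\kappa))$ exact solves. The law $\hat\pi_Y$ of its output given the data satisfies $\E\|\hat\pi_Y-\pi_1(\cdot\,|\,Y)\|_{TV}\le e^{-n/8}$.
\end{enumerate}
\end{theorem}

The proof uses two Gaussian estimates. The first is the Maurey--Pisier argument \cite{Pisier}.

\begin{lemma}\label{lem:gauss}
(a) Let $x,\xi$ be independent standard normal vectors, let $0\preceq\Gamma\preceq I$, and put $x'=(I-\Gamma)^{1/2}x+\Gamma^{1/2}\xi$. If $G$ is Lipschitz and $\|\nabla G\,\Gamma^{1/2}\|_F^2\le1/(12n^2)$ almost everywhere, then $b=G(x')-G(x)$ satisfies $\E e^{n^2|b|^2}\le2$.

(b) Suppose $\E e^{n^2|b|^2}\le2$, and let $\eps$ be standard normal and independent of $b$. For either sign, $\ell=b\cdot\eps\pm|b|^2/2$ satisfies $\E e^{n\ell}\le2$ and $\E e^{-n\ell}\le2$. Hence each of the events $\ell>1$ and $\ell<-1$ has probability at most $2e^{-n}$.
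\end{lemma}

\begin{proof}
(a) Let $\Theta=\arcsin\Gamma^{1/2}$, so that $\Theta^2\preceq3\Gamma$. The path $x_s=\cos(s\Theta)x+\sin(s\Theta)\xi$ joins $x$ to $x'$. Its velocity is $\Theta\xi_s$, with $\xi_s$ standard normal and independent of $x_s$. By Jensen's inequality in $s$, it suffices to bound $\E e^{n^2|X\xi|^2}$ for a matrix $X$ with $\|X\|_F^2\le1/(4n^2)$. This expectation is at most $(1-2n^2\|X\|_F^2)^{-1/2}\le2$.

(b) Integrating over $\eps$ bounds both moments by $\E e^{(n^2+n)|b|^2/2}\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Given $(y,a)$, Step 2 of Algorithm~\ref{alg:da} is reversible for Approximation~\ref{appr}. Steps 2 and 3 together are therefore reversible for the exact conditional law, and integrating out $a$ proves reversibility. The count of reduced solves follows from the definition of $J$ and from $\kappa\le m$.

To prove \eqref{eq:gap}, assume $\|f\|_\infty\le1$. Let $\PP$ be the joint law of $(x,a,y)$ under the exact model. Let $\widehat\PP$ be the law with the same $(x,a)$ and with $y=\sqrt t\,F_a^*(x)+\eps$. Then $\dd\PP/\dd\widehat\PP=w$, and Approximation~\ref{appr} is the posterior under $\widehat\PP$. Write $\widehat V$ for its average variance. By \eqref{eq:S}, the pair $(y-\sqrt t\,B(a),S^{-1/2}a)$ is the observation of Assumption~\ref{as:mix} with $r=r_*$. Hence $\widehat\PP$ satisfies $\WP(\Lambda^2S,\delta_0)$.

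\emph{The subchain.} Here $f$ may depend on $(x,y,a)$. Under $\widehat\PP$, let $z'$ be one proposal from $x$. Put $\Delta=\|f(z')-f(x)\|_2$, and let $\tilde f(x)$ be the mean of $f(z')$ over the proposal. Then $\|f-\tilde f\|_2\le\Delta$. Differentiating the Gaussian density gives
\[
S^{1/2}\nabla\tilde f=\sqrt{(1-h)/h}\;\E_{\xi'}\big[\xi'(f(z')-f(x))\big],
\]
where $\xi'$ is the standardized proposal noise. By Bessel's inequality, $\|S^{1/2}\nabla\tilde f\|_2\le\Delta/\sqrt h$. Thus $\widehat V(f)^{1/2}\le2\Lambda\Delta/\sqrt h+\delta_0$.

We have $ht\|\nabla F^*S^{1/2}\|_F^2\le h\Lambda^2m/r_*\le1/(12n^2)$. Apply Lemma~\ref{lem:gauss} given $a$, in the variable $S^{-1/2}(x-\bar a)$. It shows that $\widehat L(z')/\widehat L(x)\ge e^{-1}$, except with probability $2e^{-n}$. The one-step Dirichlet form $\widehat\cE$ therefore satisfies $\Delta^2\le11\widehat\cE(f)+8e^{-n}$, and
\[
\widehat V(f)\le\frac{88\Lambda^2}h\widehat\cE(f)+\beta,\qquad\beta=\frac{65\Lambda^2}he^{-n}.
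\]
By \eqref{eq:decay}, the autocovariance at lag $J$ is at most $\widehat V(f)/2+\beta$. The end point $x'$ of the subchain consequently satisfies
\begin{equation}\label{eq:sub}
\widehat V(f)\le\widehat\E(f(x')-f(x))^2+2\beta .
\end{equation}

\emph{The exact correction.} Now let $f=f(x,y)$. Under $\PP$ and $\widehat\PP$, $\log w$ has the form $b\cdot\eps\pm|b|^2/2$, with $b=\sqrt t\,(B(x)-B(a))$. Lemma~\ref{lem:gauss} applies with $\Gamma=S$, because $t\|\nabla B\,S^{1/2}\|_F^2\le\kappa/r_*$. Under $\widehat\PP$, the triples $(x,a,y)$ and $(x',a,y)$ have the same law. Hence
\[
\cE(f)=\tfrac14\widehat\E\big[\min\{w(x),w(x')\}(f(x')-f(x))^2\big]\ge\frac1{4e}\Big(\widehat\E(f(x')-f(x))^2-16e^{-n}\Big).
\]
Let $\bar f=\E[f\,|\,y,a]$ and $\sigma=\|f-\bar f\|_2$, both under $\PP$. Splitting according to whether $w\le e$, and then using \eqref{eq:sub}, we get
\[
\sigma^2\le\E\big(f-\widehat\E[f\,|\,y,a]\big)^2\le e\widehat V(f)+8e^{-n}=O(\cE(f)+\beta).
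\]

\emph{Removing the anchor.} Let $f^\circ(x,y)$ be the mean of $\bar f$ over $a$ given $x$. As for the subchain, $\|f-f^\circ\|_2\le\sigma$, and \eqref{eq:S} gives $\|C_t^{1/2}\nabla f^\circ\|_2\le\sqrt{r_*}\,\sigma$. Theorem~\ref{thm:main}, applied to $f^\circ$, yields
\[
V(f)^{1/2}\le(1+L\sqrt{r_*})\,\sigma+e^{-n}.
\]
Since $L^2r_*=O(n^6(1+\kappa))$ and $L^2r_*\beta=O(n^8\nu^3e^{-n})$, inequality \eqref{eq:gap} follows.

\emph{Part 2.} Truncation does not increase $\cE$. As in \eqref{eq:wp4}, inequality \eqref{eq:gap} gives $V(f)\le2\tau\cE(f)+8e^{-n/4}\|f\|_4^2$. The mean squared error is at most $2/N$ times the sum of the autocovariances at lags $0,\dots,N-1$. The claim follows from \eqref{eq:decay} and $\sum_{i\ge0}e^{-i/(2\tau)}\le3\tau$.

\emph{Part 3.} Let $x^\dagger$ be the parameter that generated the data. Write $p_k=\pi_{t_k}(\cdot\,|\,y_k)$, and let $P_k$ be the kernel formed by the $\lceil\tau n\rceil$ iterations at stage $k$. The total variation error is at most
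\[
\|\mu-p_0\|_{TV}+\sum_{k<k_*}\|p_kP_{k+1}-p_{k+1}\|_{TV}.
\]
We have $t_0\le e^{-5n}$, so the mutual information at level $t_0$ is at most $2\nu^3e^{-5n}$. By Pinsker's inequality, the first term has mean at most $e^{-n}$.

For the other terms, put
\[
y'=\frac{\sqrt q\,y_{k+1}-\zeta_k}{\sqrt{1+q}}=\sqrt{qt_k}\,F(x^\dagger)+\eps' .
\]
Here $\eps'$ is standard normal and independent of $(x^\dagger,y_k)$, and $p_{k+1}$ is the update of $p_k$ by the observation $y'$. Let $x\sim p_k$ be independent of everything else given $y_k$. Then
\[
\rho(x):=\frac{\dd p_k}{\dd p_{k+1}}(x)=p_k(e^\ell)\,e^{-\ell(x)},\qquad \ell=b\cdot\eps'-\tfrac12|b|^2,\qquad b=\sqrt{qt_k}\,\big(F(x)-F(x^\dagger)\big).
\]
The residuals of $x$ and of $x^\dagger$ with respect to $y_k$ are each standard normal, and $b$ is $\sqrt q$ times their difference. By the Cauchy--Schwarz inequality, $\E e^{n^2|b|^2}\le(1-8n^2q)^{-m/2}\le2$. Lemma~\ref{lem:gauss}(b) and Jensen's inequality give $\E e^{-n\ell}\le2$ and $\E[p_k(e^\ell)^n]\le2$. Hence $\E\,p_k(\rho>e^2)\le4e^{-n}$.

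Let $f=\min\{\rho,e^2\}$. By reversibility,
\[
2\|p_kP_{k+1}-p_{k+1}\|_{TV}\le\Var_{p_{k+1}}(P_{k+1}f)^{1/2}+2p_k(\rho>e^2).
\]
The function $f$ depends only on $x$, $y_{k+1}$ and the independent vector $\zeta_k$. Apply \eqref{eq:gap} and \eqref{eq:decay} for each fixed $\zeta_k$. The mean of the right side is then $O(e^{-n/4})$. The sum over all stages is $O(n^3\nu e^{-n/4})$, which proves the error bound. The number of iterations is $k_*\lceil\tau n\rceil$.
\end{proof}

\section{Applications and lower bounds}\label{sec:apps}

\subsection{Smooth reduced models with nonsmooth error}

The next result has only deterministic hypotheses. It covers every affine reduced model, with $\gamma=1$, and a class of nonlinear ones.

\begin{corollary}\label{cor}
Let $A$ be a matrix, let $\gamma\ge1$, and let $n\ge n_0$ satisfy $e^{n/10}\ge\max\{d,m,2\gamma^2(1+\|A\|^2)\}$. Suppose that $F^*$ is $C^2$ and that, for all $x,x',v$,
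\[
|A(x'-x)|\le|F^*(x')-F^*(x)|\le\gamma|A(x'-x)|,\qquad
|\nabla^2F^*(x)(v,v)|\le\frac{|v|\,|Av|}{3\gamma(\sqrt m+6n)} .
\]
Suppose also that
\begin{equation}\label{eq:cone}
|F(x')-F^*_x(x')|\le\frac{c_0}{2\gamma n^3}\big(|x'-x|^2+|A(x'-x)|^2\big)^{1/2}.
\end{equation}
Then Theorems~\ref{thm:main} and~\ref{thm:cost} apply, with $C_t=2(I+tA^\top A)^{-1}$ and $\Lambda^2=2\gamma^2$.
\end{corollary}

\begin{proof}
With $\eta=c_0/(\sqrt2\,\gamma n^3)$, all the assumptions are immediate except the weak Poincar\'e inequality in Assumption~\ref{as:mix}. Put $\varrho=\sqrt m+6n$, and let $\Omega(y)$ be the convex hull of $\{x:|y-\sqrt t\,F^*(x)|<\varrho\}$. In the reduced experiment, $x\notin\Omega(Y)$ has probability at most $e^{-18n^2}\le\delta_0^2/4$.

The set $\Omega(y)$ has diameter at most $2\varrho$ in the seminorm $\sqrt t\,|A\,\cdot\,|$. The residual on it is therefore at most $3\gamma\varrho$. On $\Omega(y)$, the Hessian of the negative log-posterior in direction $v$ is at least
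\[
|v|^2+t|Av|^2-\sqrt t\,|v|\,|Av|\ge|v|_t^2 .
\]
The additional linear observation contributes $r|v|_t^2$. By the Brascamp--Lieb inequality \cite{BL}, a density on a convex set whose negative logarithm has Hessian at least $M^{-1}$ satisfies $\Var f\le\E|M^{1/2}\nabla f|^2$. Apply this with $M=C_t/(1+r)$, and center $f$ by its posterior mean on $\Omega(Y)$. The complement of $\Omega(Y)$ contributes at most $\delta_0\|f\|_\infty$ to \eqref{eq:wp}.
\end{proof}

Condition \eqref{eq:cone} is an analogue of the tangential cone condition of deterministic inversion \cite{HNS}, with the corrected reduced model in place of the linearization.

As an example, consider a discretized semilinear equation $\mathsf Ku+\phi(u)=\mathsf Sx$. The source $\mathsf Sx$ has an arbitrary centered Gaussian prior, and the state $u$ is observed with noise level $\sigma$. Thus $F=u/\sigma$. Take $F^*(x)=Ax$ with $A=\mathsf K^{-1}\mathsf S/\sigma$. If $\alpha=\|\mathsf K^{-1}\|\operatorname{Lip}(\phi)<1$, then
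\[
|B(x')-B(x)|\le\alpha|F(x')-F(x)|\le\frac\alpha{1-\alpha}|A(x'-x)| .
\]
Corollary~\ref{cor} applies when $\alpha\le c_0/(4n^3)$. The noise level enters this condition, and the number of solves, only through $\log(1/\sigma)$. No smoothness of $\phi$ is needed.

\subsection{The number of exact solves}

The mean of $N$ independent posterior draws estimates $\E[x\,|\,Y]$ with mean squared error at most $d/N$. Call an estimate \emph{$N$-accurate} if its squared error is at most $d/N$ with probability at least $2/3$, over the data and the algorithm.

Suppose that $N\le\nu$ and Assumptions~\ref{as:size}--\ref{as:error} hold. Run Algorithm~\ref{alg:cold}, and then average $\lceil120\tau N\rceil$ iterations of Algorithm~\ref{alg:da}. By Theorem~\ref{thm:cost} and Markov's inequality, the result is $N$-accurate. It uses
\[
O\big(n^6(1+\kappa)(N+n^4m)\big)
\]
exact solves. No algorithm can improve on the product $\kappa N$, even if it learns from all its earlier solves.

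\begin{theorem}\label{thm:lower}
Let $0<\eta\le1/10$, $\kappa_0\ge1$ and $N\ge20/\eta^2$. Put $m=\lfloor\kappa_0/\eta^2\rfloor$ and $d=\lfloor N\kappa_0/20\rfloor$. Consider $F^*=0$ and the models $F(x)=\eta U^\top x$, where $U\in\R^{d\times m}$ has orthonormal columns. No randomized algorithm that evaluates $F$ at most $N\kappa_0/2000$ times is $N$-accurate for all these models.
\end{theorem}

These models have $C_t=I$, $\Lambda=1$ and $\kappa=\eta^2m\in[\kappa_0/2,\kappa_0]$. They satisfy our assumptions with $n=O(\log(N\kappa_0))$, provided that $\eta\le c_0n^{-3}$.

\begin{proof}
Choose $U$ uniformly at random. Then $Y\sim\N(0,(1+\eta^2)I)$ is independent of $U$, and the posterior mean is $z=\eta UY/(1+\eta^2)$. Condition on $Y$ and on the randomness of the algorithm. By linearity, we may assume that it makes $k=\lfloor d/100\rfloor$ orthonormal queries.

An orthogonal map of $\R^d$ that fixes the first $j$ queries, applied to $U$, leaves the first $j$ answers unchanged. The conditional law of $U$ given those answers is therefore invariant under all such maps. It follows that query $j+1$ captures, on average, the fraction $1/(d-j)$ of the remaining squared length of $z$.

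Let $z_\perp$ be the component of $z$ orthogonal to all the queries. Then $\E[|z_\perp|^2/|z|^2]=1-k/d\ge0.99$, so $|z_\perp|^2\ge|z|^2/2$ with probability at least $0.98$. Also $|z|^2$ has the law of $\eta^2\chi^2_m/(1+\eta^2)$, and $m\ge100$. By Chebyshev's inequality, $|z|^2\ge\eta^2m/4$ with probability at least $0.92$. Hence $|z_\perp|^2\ge\kappa_0/16>d/N$ with probability at least $0.9$.

Given the answers, the component $z-z_\perp$ is known, and $z_\perp$ has a symmetric law. When $|z_\perp|^2>d/N$, no estimate is within $\sqrt{d/N}$ of both $z$ and $z-2z_\perp$. The algorithm thus fails with probability at least $0.45$ on average over $U$, and hence for some $U$.
\end{proof}

\subsection{The role of the data and of the logarithms}

\begin{proposition}\label{prop:sharp}
Let $F^*=0$, $C_t=I$ and $0<\eta\le1$. In both cases below, Assumption~\ref{as:mix} holds with $\Lambda=1$, and $B$ is $\eta$-Lipschitz.
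\begin{enumerate}
\item Let $d=1$ and $F(x)=\eta|x|v$, where $v\in\R^m$ is a unit vector. For the data $y=\sqrt m\,v$, the posterior has Poincar\'e constant at least $e^{\eta^2m/8}/17-1$.
\item Let $d=m$ and $F_i(x)=\eta|x_i|$, with $d^{\eta^2/8}\ge34$. If the experiment with signal $F$ satisfies $\WP(cI,1/4)$, then $c\ge d^{\eta^2/8}/272$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $b\ge0$, consider the density proportional to $\exp(-(1+\eta^2)s^2/2+b|s|)$ on $\R$. Its normalizing constant is at least $\frac{\sqrt\pi}2e^{b^2/4}$. So $[-1,1]$ has mass $p\le\frac4{\sqrt\pi}e^{b-b^2/4}\le17e^{-b^2/8}$. The function that clips $s$ to $[-1,1]$ has mean zero, variance at least $1-p$ and Dirichlet form $p$. Part 1 is the case $b=\eta\sqrt m$.

In Part 2, the posterior is a product of densities of this form, with $b=\eta Y_i$. Since $Y_i\ge\eps_i$ and $d\ge34^8$, some $Y_i$ exceeds $\sqrt{\log d}$ with probability at least $1/2$. Let $f$ be the clipped value of $x_i$ for the first such $i$, and let $f=0$ if there is none. Then $V(f)\ge1/4$ and $\|\nabla f\|_2^2\le17d^{-\eta^2/8}$. Substituting into \eqref{eq:wp} gives the claim.
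\end{proof}

The first part shows that Theorem~\ref{thm:main} cannot hold for every data set, even among those of typical norm. The second shows that a polylogarithmic constant requires $\eta=O(\sqrt{\log\log d/\log d})$. The exponent $3$ in Assumption~\ref{as:error} therefore cannot be replaced by one below $1/2$.

\section{Discussion}\label{sec:disc}

For typical data, a reduced model that mixes well and predicts increments with inverse polylogarithmic relative error certifies that the exact problem is tractable. It also determines how the work divides. Up to logarithms and powers of $\Lambda$, an effective sample costs $m$ reduced solves and $1+\kappa\le1+\eta^2m$ exact solves. This supports the focus of \cite{CFO} on the increments of the model error and their covariance.

The results have several limitations. The constants and the powers of $n$ are far too large to guide tuning. The bounds on increments are global, and the data must come from the assumed prior and exact model. The matrices $C_t$ and the numbers $\Lambda$ and $\kappa$ are inputs to the algorithm, and we have not analyzed their adaptive estimation. Assumption~\ref{as:mix} must be checked for each reduced model, and we do not claim it for the geothermal models of \cite{CFO}.

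Three questions remain open. The best exponent in Assumption~\ref{as:error} lies between $1/2$ and $3$. We do not know whether the case $r=0$ of Assumption~\ref{as:mix} suffices for Theorem~\ref{thm:main}. Nor do we know whether the factor $m$ in the number of exact solves during burn-in can be removed.

\end{document}
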